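# Thresholds for the Optimal Forest in a Random Nonlinear Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ resources are allocated to $n$ activities so as to minimize a weighted sum of exponentials of linear potentials, the positive allocations generically form a forest. We study its shape as $n\to\infty$ in Washburn's random test problems, which have exponential coefficients, uniform weights, and resources uniform on $[0,B]$, assuming $B\ge1$. With high probability, and up to powers of $\log n$, the largest tree contains $\min(n,B^2)$ activities. A giant tree emerges near $B=\sqrt n$, but the forest becomes connected only near $B=n$. For $B\le n/\log^4n$, the expected number of trees is of order $n/(B\log^2n)$. When $B$ is below $\sqrt n$ by a suitable power of $\log n$, the expected distance from a random activity to a random activity of its tree is asymptotic to $B\log^2n$.

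**Key Words.** Nonlinear allocation problems, generalized networks, random forests, giant component.

## 1. Introduction

The subject of this paper is the exponential case of Washburn's allocation problem (Ref. 1):

$$\text{(NLP)}\quad \min\ \sum_{j=1}^n V_j\exp(-y_j),\tag{1a}$$

$$\text{s.t.}\quad \sum_{i=1}^m E_{ij}x_{ij}=y_j,\qquad \sum_{j=1}^n x_{ij}=b_i,\qquad x_{ij}\ge0.\tag{1b}$$

Row $i$ is a resource, such as a type of searcher. Column $j$ is an activity, such as a region to be searched, and $y_j$ is its potential. For generic data, the pairs with $x_{ij}>0$ at the optimum are the edges of a forest $G$ on the rows and columns, called the optimal basis. Its trees are the pieces into which the solution decomposes: a small change in a resource affects only the tree containing it.

Washburn tested his pivoting method on problems with independent data, $E_{ij}$ being exponential with mean 1, $V_j$ uniform on $[0,1]$, and $b_i$ uniform on $[0,B]$. He observed that small $B$ makes the problem nearly linear, while large $B$ turns it into maximizing the least potential. For square problems he chose $B=1$ to keep away from both extremes. The basis is a union of stars at the first extreme and, generically, a spanning tree at the second. We ask how the one turns into the other.

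Work on (NLP) has concentrated on the existence of acyclic solutions (Refs. 1–2) and on algorithms, now available for general concave gains (Ref. 3). The closest probabilistic work concerns linear programs. Dyer, Frieze, and McDiarmid (Ref. 4) bound the expected optimum by conditioning on the optimal basis. Frieze and Sorkin (Ref. 5) use expansion to bound the multipliers of a random assignment problem, and Ref. 6 studies spanning trees associated with assignment problems. We use the ideas of Refs. 4–5, the switching method from random graph theory (Ref. 7), and Stein's integration by parts, which counts the pieces of an isotonic regression in Ref. 8. A uniformly random rooted forest on $n$ nodes acquires a giant tree as its number of trees falls through order $\sqrt n$ (Refs. 9–10). We know of no earlier result locating such a transition in the basis of (NLP).

We take Washburn's distributions with $m=n\to\infty$ and any $B=B(n)\ge1$. Let $L=\log n$. Let $K$ be the number of trees of $G$, isolated columns included, and let $S$ be the largest number of columns in a tree. Let $\rho$ be the mean distance between a uniformly chosen column and a column chosen uniformly from the same tree. The abbreviation w.h.p. means with probability tending to 1. For an absolute constant $a$, we prove the following.

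(i) W.h.p., $L^{-a}\min(n,B^2)\le S\le L^aB^2$. If $L^a\sqrt n\le B\le n/L^4$, then w.h.p. one tree holds all but $o(n)$ columns (Theorem 5.1).

(ii) W.h.p., $G$ is disconnected if $B\le n/L^a$, and is a spanning tree if $B/n\to\infty$ (Theorem 4.1).

(iii) If $B\le n/L^4$, then $\mathbb EK=\Theta(n/(BL^2))$ (Theorem 4.1).

(iv) If $B\le\sqrt n/L^a$, then $\mathbb E\rho=(1+o(1))BL^2$ (Theorem 6.1).

Thus, at Washburn's value $B=1$, every tree has polylogarithmic size, even though almost all potentials already agree to within a factor $1+o(1)$. We do not optimize $a$. The results are asymptotic, and they concern the optimal basis, not the bases visited on the way to it.

## 2. Bases and Multipliers

This section is deterministic. Call $(x,\lambda,\mu)$ *complementary* if $x\ge0$, $\lambda>0$, $\mu>0$, and

$$\lambda_i\ge E_{ij}\mu_j,\qquad\text{with equality whenever }x_{ij}>0.\tag{2}$$

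The resources and potentials of such a triple are defined by (1b). By the Karush–Kuhn–Tucker conditions, a feasible $x$ is optimal if and only if it belongs to a complementary triple with $\mu_j=V_j\exp(-y_j)$. Strict convexity makes the optimal $y$ unique. Hence $\mu$ is unique, as is $\lambda_i=\max_jE_{ij}\mu_j$, a formula that we use even when $b_i=0$.

A pair is *tight* if equality holds in (2). The *gain* of a cycle is the product of its coefficients, taken with exponents $+1$ and $-1$ alternately, so a tight cycle has gain 1. The support of the difference of two optimal allocations is tight and has no leaves. Therefore $x$ is unique if no cycle has gain 1. The data are *regular* if, in addition, $b>0$ and $x_{ij}>0$ for every tight pair.

Call $z_{ij}=\lambda_ix_{ij}$ the *value* of an edge. For a tree $T$, put

$$A(T)=\sum_{j\in T}\mu_j,\qquad \Lambda(T)=\sum_{i\in T}\lambda_i.$$

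The optimal solution satisfies

$$E_{ij}=\lambda_i/\mu_j\ \text{ on }G,\qquad b_i=\sum_jz_{ij}/\lambda_i,\qquad \log V_j=\log\mu_j+\sum_iz_{ij}/\mu_j.\tag{3}$$

**Lemma 2.1.** For any forest $G$ without isolated rows, (3) defines a diffeomorphism of Euclidean spaces from $(\log\lambda,\log\mu,z)$ to $(\log E|_G,b,\log V)$. Its Jacobian has absolute value $\prod_TA(T)/(\prod_i\lambda_i\prod_j\mu_j)$.

**Proof.** Consider one tree $T$. Its coefficients determine its multipliers up to a common factor. The equations for $z$ are solvable, and then uniquely, exactly when

$$\sum_{j\in T}\mu_j\log(V_j/\mu_j)=\sum_{i\in T}\lambda_ib_i.$$

This determines the factor, as in Eq. (16) of Ref. 1.

For the Jacobian, replace the log multipliers by $\log E|_T$ and $v=\log\mu_l$ for one column $l$. This change is unimodular. With the coefficients fixed,

$$\lambda_i\,db_i=\sum_jdz_{ij}-\Big(\sum_jz_{ij}\Big)dv,\qquad \mu_j\,d\log V_j=\sum_idz_{ij}+\Big(\mu_j-\sum_iz_{ij}\Big)dv.$$

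The sum of the column equations minus the sum of the row equations has right side $A(T)\,dv$. The remaining minor is a maximal minor of the incidence matrix of $T$, and equals $\pm1$. □

In particular, near regular data the basis is constant and the solution is smooth. The next lemma is a version of the usual comparison argument for markets with substitutes.

**Lemma 2.2.** Any two complementary triples for the same matrix satisfy

$$\sum_{j:\,\mu_j<\mu'_j}\mu'_j(y_j-y'_j)\le\sum_{i:\,\lambda_i<\lambda'_i}\lambda'_i(b_i-b'_i).\tag{4}$$

**Proof.** Let $D$ and $R$ be the two index sets. If $x_{ij}>0$ and $j\in D$, then $\lambda_i=E_{ij}\mu_j<E_{ij}\mu'_j\le\lambda'_i$. Hence $\sum_D\mu'_jy_j\le\sum_R\lambda'_ib_i$. If $x'_{ij}>0$ and $i\in R$, then $E_{ij}\mu_j\le\lambda_i<\lambda'_i=E_{ij}\mu'_j$. Hence $\sum_R\lambda'_ib'_i\le\sum_D\mu'_jy'_j$. Add the two inequalities. □

If both triples are optimal and $V_j=V'_j$, then a column $j\in D$ contributes $\mu'_j\log(\mu'_j/\mu_j)\ge\mu'_j-\mu_j$ to (4). For two problems that differ only in their resources, it follows that

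$$\sum_j(\mu'_j-\mu_j)_+\le\sum_i\lambda'_i(b_i-b'_i)_+.\tag{5}$$

Thus the multipliers are nonincreasing Lipschitz functions of $b$.

**Lemma 2.3.** Let $w_{ij}=E_{ij}x_{ij}$ at the optimum.

(A) At regular data, if row $i$ lies in $T$, the logarithm of each multiplier in $T$ has derivative $-\lambda_i/A(T)$ with respect to $b_i$. The other multipliers have derivative 0.

(B) At regular data, let $(i,j)$ be an edge of $T$. Let $A_1$ and $A_2$ be the parts of $A(T)$ on the side of $i$ and on the side of $j$. Then

$$E_{ij}\frac{\partial w_{ij}}{\partial E_{ij}}=\frac{A_1A_2}{\mu_jA(T)}+\frac{A_2}{A(T)}w_{ij}.\tag{6}$$

(C) For any data, $w_{ij}$ is nondecreasing in $E_{ij}$.

**Proof.** Part (A) follows from $\sum_{j\in T}\mu_j\,dy_j=\sum_{i\in T}\lambda_i\,db_i$ and $dy_j=-d\log\mu_j$.

For (B), let a dot denote differentiation in $\log E_{ij}$. The log multipliers on the two sides move at rates $u_1$ and $u_2$, with $u_1-u_2=1$. The same balance on each side gives $A_1u_1=\lambda_i\dot x_{ij}$ and $-A_2u_2=\mu_j\dot w_{ij}$. Also, $\mu_j\dot w_{ij}=\lambda_i\dot x_{ij}+\mu_jw_{ij}$. Solving gives (6).

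For (C), suppose that $E'_{ij}>E_{ij}$ but $w'_{ij}<w_{ij}$. Then $x'_{ij}<x_{ij}$, and (2) allows us to choose $\tau$ with $\mu'_j/\mu_j<\tau<\lambda'_i/\lambda_i$. Replace the entry $(i,j)$ and both its allocations by 0. Apply (4) to $(x,\tau\lambda,\tau\mu)$ and $(x',\lambda',\mu')$. If $\tau\ge1$, the left side is nonnegative and the right side is $\lambda'_i(x'_{ij}-x_{ij})<0$. If $\tau<1$, exchange the triples. The right side is then 0, and the left side is a sum of positive terms that includes column $j$. Both cases are impossible. □

## 3. Distribution of the Optimal Basis

From now on the data are random. Give each tree $T$ a *root*, choosing column $j$ with probability $\mu_j/A(T)$. Define

$$\kappa(r)=r/(e^r-1).$$

For $r>0$, we have $\kappa(r)\le1$ and $-1<(\log\kappa)'(r)<0$.

**Theorem 3.1.** Let $E$ and $b$ have Washburn's distributions, and let the $\log V_j$ have any densities $\pi_j$, all data being independent. The data are almost surely regular. On $z>0$, the rooted basis and $(\log\lambda,\log\mu,z)$ have joint density

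$$\prod_{i,j}(1-e^{-\lambda_i/\mu_j})\prod_{(i,j)\in G}\kappa(\lambda_i/\mu_j)\prod_i\frac{1\{b_i\le B\}}{B\lambda_i}\prod_j\frac{\pi_j(\log V_j)}{\mu_j}\prod_{\text{roots }j}\mu_j,\tag{7}$$

where $b$ and $V$ are given by (3).

**Proof.** Almost surely, no cycle has gain 1. If the tight forest has an edge of value 0, the data lie in the image of a hyperplane under one of the maps of Lemma 2.1. This event is null.

A given forest is the optimal basis when the solution of (3) has $z>0$ and every other pair has $E_{ij}<\lambda_i/\mu_j$. Write $r=\lambda_i/\mu_j$. Each nonedge contributes the probability $1-e^{-r}$, and each edge contributes the density $re^{-r}$ of $\log E_{ij}$. Multiply by the densities of $b$ and $\log V$, by the Jacobian, and by the probabilities of the roots. □

Direct every edge toward its root. Each row then has a parent column, and each nonroot column $j$ has a parent row $\sigma(j)$.

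**Corollary 3.1.** Condition on the multipliers, the roots, the parents of the rows, and the value of the edge leaving each nonroot node. Then $\sigma$ has probability proportional to $\prod_j\kappa(\lambda_{\sigma(j)}/\mu_j)$ among the maps that create no cycle and give every row $b_i\le B$.

**Proof.** Changing $\sigma$ changes no $V_j$ in (3), so the other factors of (7) are constant. □

To use this corollary, we must know that the multipliers are nearly equal. The letters $c,C$ denote positive constants, independent of $n$ and $B$, that may change from line to line. An assertion holds *with overwhelming probability* (w.o.p.) if, for each $\gamma$, its constants can be chosen so that it fails with probability $O(n^{-\gamma})$. One sufficiently large $\gamma$ serves for the whole paper.

Put $M=\max_j\mu_j$ and $Y=\log(1/M)$. Let $\mu^+$ and $\mu^-$ be the $\lceil n/3\rceil$th largest and the $\lceil n/3\rceil$th smallest of the $\mu_j$. The next two lemmas are proved in the Appendix. They also hold with $n-1$ rows and columns, and they hold uniformly when $b_1\in[0,B]$ and $V_1\in(0,1]$ are fixed arbitrarily.

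**Lemma 3.1.** For every $B\ge1$, w.o.p.

$$\max_{i,j}E_{ij}\le CL,\qquad cBL\le Y\le CBL,\qquad cLM\le\lambda_i\le CLM\ \text{ for all }i.$$

It follows that $\mu_j\ge cM$ for every nonisolated column, and hence that

$$Y+\log V_j\le y_j\le Y+C\qquad\text{for all }j.\tag{8}$$

Columns with $V_j\ge1/10$ are therefore not isolated, so $\mu^+\ge\mu^-\ge cM$ w.o.p.

**Lemma 3.2.** Suppose that $B\le n/L^4$, and let

$$p_i=(L-\lambda_i/\mu^+)_+,\qquad q_j=(L-L\mu^-/\mu_j)_+.$$

Then $\mathbb Ee^{p_i}\le C$ and $\mathbb Ee^{q_j}\le C$. W.o.p., all the $p_i$ and $q_j$ are at most $C\log L$.

For $B\le n/L^4$, we conclude that w.o.p.

$$\lambda_i\ge(L-h)M\quad\text{for all }i,\qquad\text{where }h=C\log L.\tag{9}$$

Every edge then has $E_{ij}\ge L-h$. Moreover, w.o.p. at most $2ne^{-\sqrt L}$ entries exceed $L+\sqrt L$. Hence $\sum_jy_j=(1/2+o(1))nBL$. Since all but $o(n)$ columns have $V_j\ge1/L$, (8) gives, w.o.p.,

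$$Y=(1/2+o(1))BL.\tag{10}$$

## 4. Number of Trees

Call row $i$ *open* if $b_i\le B/3$ and $\lambda_i\le(L+5h)M$. A *cherry* is a tree of $G$ that consists of one column and two open rows.

**Lemma 4.1.** If $B\le n/L^4$, then w.o.p. there are at least $\lfloor n/(BL^C)\rfloor$ cherries, whatever the value of $V_1$.

**Proof.** A *pattern* is a column $j\ne1$ together with two rows $i,i'$, such that $E_{ij}$ and $E_{i'j}$ lie in $[L+4h,L+4h+1]$ and all other entries in these three lines are at most $L$. Distinct patterns share no line. Their expected number is at least $cne^{-8h}$.

Expose the entries one at a time. The martingale for the number of patterns has increments at most 2. Its total conditional variance is at most $4n$, because an entry exceeds $L$ with probability $1/n$. Freedman's inequality (Ref. 11) bounds the probability of a deviation $t$ by $2\exp(-t^2/(8n+4t/3))$. Thus there are at least $n/L^C$ patterns w.o.p.

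For a pattern, put $\nu=V_j\exp(-E_{ij}b_i-E_{i'j}b_{i'})$. Suppose that (9) holds, that $b_i,b_{i'}\le B/3$, and that

$$1-3h/L\le\nu/M\le1-2h/L.$$

If $\mu_j\ge\nu$, then $E_{ij}\mu_j$ and $E_{i'j}\mu_j$ exceed $LM$. Both rows then give everything to $j$, which forces $\mu_j\le\nu$. So $\mu_j\le\nu$ in any case. By (9), no other row serves $j$, which forces $\mu_j\ge\nu$. Therefore $\mu_j=\nu$, and the pattern is a cherry.

Cover $[0.4BL,0.6BL]$ by a fixed grid of intervals of length $1/L$. Given $E$ and an interval, each pattern independently has $b_i,b_{i'}\le B/3$ and $\log(1/\nu)$ in that interval with probability at least $c/(BL^2)$. By the Chernoff bound, w.o.p. every interval receives at least $\lfloor n/(BL^C)\rfloor$ patterns, for $C$ large enough. By (10), the required window for $\log(1/\nu)$ contains one of the intervals. □

**Theorem 4.1.** There is an absolute constant $a$ such that, for $B\ge1$:

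(A) if $B\le n/L^4$, then $\mathbb EK=\Theta(n/(BL^2))$;

(B) w.h.p., $K\ge2$ if $B\le n/L^a$, $K\le L^5$ if $B\ge n/L^4$, and $K=1$ if $B/n\to\infty$.

**Proof.** Since $\sum_{i\in T}\lambda_ib_i=\sum_{j\in T}\mu_jy_j$, every tree satisfies

$$\Lambda(T)/A(T)\ge B^{-1}\min_{j\in T}y_j.\tag{11}$$

*Upper bound in (A).* Let bars and hats denote the problems with $b_1=0$ and $b_1=B$, respectively, and put $\Delta=\log(\bar\lambda_1/\hat\lambda_1)$. Integrating Lemma 2.3(A) over $b_1$ and using symmetry gives

$$\mathbb E\sum_T\Lambda(T)/A(T)=(n/B)\,\mathbb E\Delta.$$

By (8), (10), and (11), w.o.p. each tree contributes at least $cL$ to this sum, unless it has a column with $V_j<n^{-B/4}$. The expected number of such columns is $n^{1-B/4}=o(n/(BL^2))$. It therefore suffices to show that $\mathbb E\Delta=O(1/L)$.

By (5), w.o.p. $\sum_j(\bar\mu_j-\hat\mu_j)\le CBL\bar M$. So all but $o(n)$ columns change by at most $\bar M/L$, whence $\hat\mu^+\ge(1-C/L)\bar\mu^-$. With $\xi=(\bar\lambda_1/\bar\mu^--L)_+$, it follows that w.o.p.

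$$\Delta\le C(1+\hat p_1+\xi)/L.$$

Row 1 of $E$ is independent of $\bar\mu$. When all $\bar q_j\le L/2$,

$$\mathbb P(\xi>s\mid\bar\mu)\le\sum_je^{-(L+s)(1-\bar q_j/L)}\le e^{-s/2}\,\frac1n\sum_je^{\bar q_j}.$$

Lemma 3.2 now gives the claim. The exceptional event is negligible, because $0\le\Delta\le\max_j\hat y_j\le nB\max E_{ij}$.

*Lower bound in (A).* Delete row 1 and column 1, and let $\lambda,\mu$ solve the remaining problem. Put $\nu=V_1\exp(-E_{11}b_1)$. Suppose that

$$L+2\le E_{11}\le L+3,\qquad e^{-1/L}\mu^-\le\nu\le\mu^-,$$

and that $E_{1j}\le L\mu^-/\mu_j$ and $E_{i1}\le\lambda_i/\mu^+$ for all $i,j\ne1$. Then $x_{11}=b_1$, $\mu_1=\nu$, $\lambda_1=E_{11}\nu$ extend the solution optimally, and the edge $(1,1)$ is a tree by itself.

By Lemma 3.2, with probability at least $1/2$ the reduced problem satisfies (8), (10), $\mu^-\ge cM$, $p_i,q_j\le C\log L$, and $\sum e^{p_i}+\sum e^{q_j}\le Cn$. Given such a problem, the two displayed conditions have joint probability at least $(c/n)\cdot c/(BL^2)$. The remaining conditions are independent of them and have probability at least

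$$\prod_j(1-e^{q_j}/n)\prod_i(1-e^{p_i}/n)\ge c.$$

Sum over the $n^2$ possible edges.

*Part (B).* The first assertion follows from Lemma 4.1. For the others, regard $\log(\lambda_i/\mu_1)$ as a function of $b_i$. Its derivative is $-\lambda_i/A(T)$ if the tree $T$ of row $i$ avoids column 1, and is 0 otherwise.

Let $E_{\min}$ and $E_{\max}$ be the extreme entries. Always $\lambda_i/\mu_1\ge E_{\min}$. If column 1 is served, then $\lambda_i/\mu_1\le E_{\max}^2/E_{\min}$ by (2). If it is not, then $\lambda_i/\mu_1\le E_{\max}/V_1$. The function therefore has expected oscillation $O(L)$, so

$$\mathbb E\sum_{T\text{ avoiding column }1}\Lambda(T)/A(T)=O(nL/B).$$

For $B\ge n/L^4$, w.h.p. all $V_j\ge n^{-2}$, and then every term is at least $cL$, by Lemma 3.1, (8), and (11). Apply Markov's inequality. □

## 5. Size of the Trees

Informally, the path from a column to its root takes about $B$ steps, and two such paths meet with probability about $B^2/n$. We make this precise by changing the parents of columns. Assume for now that $B\le n/L^4$.

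A *configuration* is a rooted basis with its multipliers and edge values. Call it *good* if:

- (9) holds, and $\mu_j\ge cM$ for every nonisolated column;
- no edge has value above $0.6B\min_i\lambda_i$;
- no column has more than $d=L^C$ neighbors;
- at least $n/4$ rows are open, and the conclusion of Lemma 4.1 holds.

The configuration is good w.o.p. The second property follows from $z_{ij}\le My_j$ and (8)–(10). The third follows by counting the entries of at least $L-h$ in a column. For the fourth, a row is open if $b_i\le B/3$ and none of its entries exceeds $L+5h$.

A *move of order $r$* gives $r$ nonroot columns distinct open rows as parents, without creating a cycle. It keeps fixed everything conditioned on in Corollary 3.1. From a good configuration, a move preserves $b_i\le B$, since $1/3+0.6<1$. It multiplies the conditional probability by at least $\beta^{-r}$, where

$$\beta=\exp(6h/c)=L^C.$$

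Indeed, each moved column raises the argument of its factor $\kappa$ by at most $6hM/\mu_j$.

A *case* is a good configuration, possibly with some marked columns. Suppose that each case in some family has at least $f$ designated moves of order $r$. Let $g$ be the number of pairs (case, designated move) that produce a given configuration. Summing Corollary 3.1 over these pairs gives

$$f\ \mathbb E[\text{number of cases}]\le\beta^r\,\mathbb E[g].\tag{12}$$

The *successor* of a nonroot column $j$ is the parent of $\sigma(j)$. The *path* of a column $v$ lists $v$ and its successive successors up to the root. The *depth* of $v$ is the number of steps in its path.

**Lemma 5.1.** Let $B\le\sqrt n$, and let $V_1$ have any density on $(0,1]$. W.o.p., every depth is less than $\ell=\lceil BL^C\rceil$, and $S\le B^2L^C$.

**Proof.** Fix $v$ and $t\ge1$. Let $\alpha_t$ be the probability that $v$ has depth at least $t$, and let $\epsilon$ be the probability that the configuration is not good. From a good configuration in which $v$ has depth at least $t$, move the $t$th column of its path to a row of a cherry. The new depth is exactly $t$, and there are at most $n$ possibilities for the old parent. By (12),

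$$\alpha_t-\epsilon\le BL^C(\alpha_t-\alpha_{t+1}).$$

Hence $\alpha_t\le\epsilon+\exp(-(t-1)/(BL^C))$. This proves the first assertion, with a larger $C$.

Put $k=\lceil L^2\rceil$ and $s=\lceil40\beta k\ell^2d\rceil$. We may assume that $2sd\le n/10$, since otherwise the bound on $S$ is trivial. Consider a good configuration with all depths less than $\ell$ and with $S>s$.

In the forest of successors, take a deepest column $u$ having at least $s$ proper descendants. Each subtree immediately below $u$ has at most $s$ columns. Some union $U$ of these subtrees therefore has between $s$ and $2s$ columns.

Mark any $(v_1,\ldots,v_k)\in U^k$, which gives at least $s^k$ cases. Let $P_t$ be the part of the path of $v_t$ that is not on the paths of $v_1,\ldots,v_{t-1}$. Let $I$ be the set of $t\ge2$ for which $P_t$ is nonempty. For $t\in I$, the last column $j_t$ of $P_t$ belongs to $U$, since $u\in P_1$.

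Move the columns $j_t$ to distinct open rows whose parents are outside $U$. No cycle arises, because the paths of columns outside $U$ are unchanged. There are at least $(n/10)^{|I|}$ such moves.

For fixed $I$, a case can be reconstructed from the result as follows.

- Choose $v_1$, in $n$ ways. This determines $P_1$.
- For $t\in I$, choose $v_t$ in $n$ ways, the length of $P_t$ in $\ell$ ways, and the old parent of $j_t$ in at most $k\ell d$ ways. That parent is a child of a column on an earlier path.
- For $t\ge2$ outside $I$, choose $v_t$ on an earlier path, in at most $k\ell$ ways.

By (12), the expected number of cases with this $I$ is at most $n(10\beta k\ell^2d)^k$. Summing over $I$ and dividing by $s^k$, we find that such configurations have probability at most $n2^{-k}$. □

**Theorem 5.1.** There is an absolute constant $a$ such that:

(A) for every $B\ge1$, w.h.p. $L^{-a}\min(n,B^2)\le S\le L^aB^2$;

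(B) if $L^a\sqrt n\le B\le n/L^4$, then w.h.p. one tree contains all but $o(n)$ columns.

**Proof.** The upper bound is Lemma 5.1, and is trivial for $B>\sqrt n$. The lower bound is trivial for $B<L^{a/2}$. For $B>n/L^4$, it follows from $S\ge n/K$ and Theorem 4.1(B). Assume therefore that $L^{a/2}\le B\le n/L^4$.

Only good configurations with $K\le n/B$ will be counted below. These occur w.h.p., by Theorem 4.1(A). Let $T^*$ be a tree with the most open rows. At least $n/12$ open rows lie outside any one or two trees other than $T^*$.

*Step 1: Most columns outside $T^*$ are far from their roots.* Fix $t\ge1$, and mark a column of depth $t$ outside $T^*$. Move the $t$th column of its path to an open row in another tree. The old parent was one of at most $Kd$ children of roots. So (12) applies with $f=n/12$ and $g\le n\cdot nd/B$, and the expected number of such columns is at most $12\beta dn/B$. There are also at most $n/B$ columns of depth 0.

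Put $\ell_0=\lfloor B/(\beta dL)\rfloor$, and call a column *deep* if it lies outside $T^*$ and has depth at least $\ell_0$. The expected number of columns outside $T^*$ that are not deep is $O(n/L)$.

*Step 2: Long separate paths are rare.* Let $\delta(v,v')$ be the number of columns on the path of $v'$ that are not on the path of $v$. For $1\le\ell_1\le\ell_0$ and any $s$, we claim that

$$\mathbb E\big[1\{S\le s\}\,\#\{\text{deep }v,v':\delta(v,v')\ge\ell_1\}\big]\le\frac{C\beta^2sn^2}{\ell_0\ell_1}.\tag{13}$$

Mark such a pair. Traverse each tree containing neither $v$ nor $v'$ by a closed walk that uses every edge twice, and list its open rows in order of first visit. This gives at least $n/12-K\ge n/13$ consecutive pairs of rows, whose distances total at most $4n$. At least $n/20$ of these pairs $(i,i')$ are at distance at most 200.

Choose such a pair. Choose $j$ among the first $\ell_0$ columns on the path of $v$, and $j'$ among the first $\ell_1$ columns on the path of $v'$. Move $j$ to $i$ and $j'$ to $i'$. Thus $f\ge\ell_0\ell_1n/20$.

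After the move, $v$ and $v'$ lie in one tree having at most $3s$ columns, so there are at most $3sn$ possibilities for them. The route between them is $v,\ldots,j,i,\ldots,i',j',\ldots,v'$. Its node nearest the root lies between $i$ and $i'$, so there are $O(1)$ possibilities for $(j,j')$. There are at most $n^2$ for the old parents. Hence $g\le Csn^3$, and (13) follows.

*Step 3: Lower bound in (A).* Take $\ell_1=\ell_0$ and $s=L^{-a}\min(n,B^2)$. If $S\le s$, all but $o(n^2)$ pairs of columns lie in different trees other than $T^*$. Deep columns in different trees have $\delta\ge\ell_0$. By Step 1 and (13),

$$\mathbb P(S\le s)\le o(1)+C\beta^2s/\ell_0^2,$$

which tends to 0 if $a$ is large enough.

*Step 4: Part (B).* Take $s=n$ and $\ell_1=\lfloor(n/(\beta dL))^{1/2}\rfloor$. For $a$ large enough, $\ell_1\le\ell_0$ and the right side of (13) is $o(n^2)$. It remains to count the deep pairs with both $\delta(v,v')<\ell_1$ and $\delta(v',v)<\ell_1$. At most $n\ell_1$ of them have $\delta(v,v')=0$.

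For the others, move the last column of the path of $v'$ that is off the path of $v$ to an open row in another tree. Its old parent was a child of one of the first $\ell_1$ columns on the path of $v$. Thus $f\ge n/12$ and $g\le n^2\ell_1^2d$. The expected number of these pairs is at most $12\beta d\ell_1^2n=o(n^2)$.

The number of deep columns is therefore $o(n)$ w.h.p., and Step 1 completes the proof. □

## 6. Distances in the Trees

If $n_T$ is the number of columns in $T$, then

$$\rho=\frac1n\sum_T\frac1{n_T}\sum_{\text{columns }u,v\in T}\operatorname{dist}(u,v),$$

where distance is counted in edges of $G$. Below the giant tree threshold, the leading constant can be found exactly.

**Theorem 6.1.** There is an absolute constant $a$ such that $\mathbb E\rho=(1+o(1))BL^2$ whenever $1\le B\le\sqrt n/L^a$.

**Proof.** Let $W$ be the sum, over the edges of $G$, of the term $A_1A_2/(\mu_jA(T))$ in (6). We first compute $\mathbb EW$ and then compare $W$ with $\rho$.

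*Step 1: Integration by parts.* Fix all data except $t=E_{ij}$, and write $\psi(t)=w_{ij}$. This function is nondecreasing by Lemma 2.3(C), and $0\le\psi(t)\le Bt$. For each path $P$ from $i$ to $j$ in the complete bipartite graph, other than the edge itself, let $t_P$ be the value of $t$ that closes a cycle of gain 1.

Almost surely, no cycle avoiding $(i,j)$ has gain 1. Away from the $t_P$, the optimal allocation is then unique and continuous. It agrees with one of finitely many smooth functions, by Lemma 2.1, so $\psi$ is locally Lipschitz there. Now

$$\int te^{-t}\,d\psi(t)=\int(t-1)e^{-t}\psi(t)\,dt.$$

Take expectations and sum over $(i,j)$. The last terms of (6) total at most $\sum_jy_j$, so

$$\mathbb EW+O(nBL)+J=\mathbb E\sum_{i,j}(E_{ij}-1)E_{ij}x_{ij}=(1/2+o(1))nBL^2,\tag{14}$$

where $J\ge0$ is the contribution of the jumps. The last equality follows from (9) and the count of large entries after it.

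With $t_0=L+\sqrt L$, we also have

$$n^2\int_{(t_0,\infty)}te^{-t}\,d\psi(t)\le n^2B\int_{t_0}^\infty t^2e^{-t}\,dt=o(nBL^2).\tag{15}$$

Thus coefficients above $t_0$ contribute negligibly to both $\mathbb EW$ and $J$.

*Step 2: The jumps are negligible.* By symmetry, take $j=1$. Suppose that $\psi$ jumps from $w^-$ to $w^+$ at $t\le t_0$. There are then two optimal allocations at $t$, so $t=t_P$ for a tight path $P$. By convexity, every $w\in(w^-,w^+)$ is the value of $w_{i1}$ at some optimum, and $w\le2BL$.

Remove that allocation from the problem, replacing $b_i$ by $b_i-w/t_P$ and $V_1$ by $V_1e^{-w}$. The same multipliers are optimal for every choice of $E_{i1}<t_P$. Hence $P$ stays tight for these choices, which have probability $1-e^{-t_P}$.

Let $\widetilde{\mathbb E}$ refer to the random problem in which $V_1$ is multiplied by $e^{-w}$, with $w$ independent and uniform on $[0,2BL]$. Write the size of each jump as an integral over $w$, and translate $b_i$. This bounds the contribution of $(i,1)$ to $J$, from $t\le t_0$, by

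$$2BL\ \widetilde{\mathbb E}\sum_P\frac{t_Pe^{-t_P}}{1-e^{-t_P}}\,1\{P\text{ is tight}\}.$$

Almost surely, at most one $P$ is tight. In that event, row $i$ is in the tree of column 1 and $t_P=\lambda_i/\mu_1$.

By Lemma 5.1, w.o.p. that tree has at most $B^2L^C$ rows. By (9), w.o.p. $\kappa(\lambda_i/\mu_1)\le L^C/n$, and always $\kappa\le1$. Summing over all pairs gives $O(B^3L^C)$, which is $o(nBL^2)$ for $a$ large enough. Hence

$$\mathbb EW=(1/2+o(1))nBL^2.\tag{16}$$

*Step 3: Comparison with $\rho$.* Define

$$W_0=\sum_{\text{edges}}\frac{A_1A_2}{MA(T)}=\frac12\sum_T\frac1{MA(T)}\sum_{u,v\in T}\mu_u\mu_v\operatorname{dist}(u,v).$$

Clearly $W_0\le W$. Also $W_0\le n\rho/2$, since $A_1A_2/(A_1+A_2)$ is increasing in each argument and $\mu_j\le M$.

By (9), an edge with $E_{ij}\le t_0$ has $\mu_j=(1-o(1))M$. So w.o.p. $W$ is at most $(1+o(1))W_0$ plus the contribution of the edges covered by (15).

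Likewise, w.o.p. all but $2ne^{-\sqrt L}$ of the nonisolated columns have $\mu_j=(1-o(1))M$. All distances are at most $BL^C$, by Lemma 5.1. Since $A(T)\le n_TM$, it follows that w.o.p.

$$n\rho/2\le(1+o(1))W_0+ne^{-\sqrt L}BL^C.$$

It remains to dispose of the exceptional events. For $\rho$, use $\rho\le2n$. For $W$, note that $\min(A_1,A_2)$ is at most $n$ times the second largest column multiplier. By (2), that multiplier is at most $\lambda_i/e_i$, where $e_i$ is the second smallest entry of row $i$. Each term of $W$ is therefore at most $nE_{\max}/e_i$. Since $\mathbb P(e_i\le s)\le n^2s^2$, we have $\mathbb EW^{3/2}\le n^{O(1)}$. Hölder's inequality makes the exceptional contribution negligible, and (16) gives the theorem. □

## 7. Appendix: Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** We allow the numbers of rows and columns to be anywhere between $n-1$ and $n+L^2$. Chernoff and union bounds give the following facts w.o.p.

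(a) All entries are at most $CL$. The empirical distributions of $b_i/B$ and of $V_j$ are within $o(1)$ of uniform.

(b) Each column has entries of at least $L/4$ in at least $n^{3/4}/4$ rows with $b_i\ge B/2$. Each row has such entries in at least $n^{3/4}/4$ columns with $V_j\ge1/2$.

(c) Any $\sqrt n$ rows and $\sqrt n$ columns share an entry of at least $L/4$. Any $n/10$ rows and $n/10$ columns share an entry of at least $L-C$.

By (a), $\lambda_i\le CLM$ and $\sum_jy_j\le CnBL$. Every column with $V_j\ge1/2$ has $y_j\ge Y-\log2$, so $Y\le CBL$.

Apply (b) to a column attaining $M$. The resulting rows have $\lambda_i\ge LM/4$. They use only entries of at least $L/4$, so they deliver total potential at least $cn^{3/4}BL$. The columns they serve have $\mu_j\ge cM$, and hence $y_j\le Y+C\le CBL$. There are consequently at least $cn^{3/4}$ such columns.

By (c), all but $\sqrt n$ rows have $\lambda_i\ge c_1LM$, for a constant $c_1>0$. These rows deliver potential at least $cnBL$, again to columns with $y_j\le Y+C$. Thus $Y\ge cBL$.

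Finally, apply (b) to a row with the least multiplier $\lambda_{\min}$. The resulting columns have $\mu_j\le4\lambda_{\min}/L$ and $y_j\ge cBL$. One row delivers at most $CBL$, so more than $\sqrt n$ rows serve these columns. One of those rows has $\lambda_i\ge c_1LM$. Therefore $c_1LM\le CL\cdot4\lambda_{\min}/L$, as required. □

**Proof of Lemma 3.2.** We show that, for integers $2\le k\le L^{3/2}$,

$$\mathbb P(p_i>C\log k)+\mathbb P(q_j>C\log k)\le Ce^{-ck}+O(n^{-\gamma}).\tag{17}$$

Since $p_i,q_j\le L$, this implies both assertions. It suffices to treat $k$ larger than a constant.

The idea is to replace one line by $k$ fresh random lines. The maximum of $k$ independent standard exponentials is stochastically at most one standard exponential plus $\log k$. The fresh lines can therefore be coupled so that each of their entries exceeds the corresponding old entry by at most $\log k$.

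Primes refer to the problem after replacement. Its data are independent, with the usual distributions. We work on the event that (a)–(c), and hence Lemma 3.1, hold for both problems.

*Rows.* Replace row $i$ by fresh rows, indexed by $u$. Regard both solutions as complementary triples for the combined matrix. An absent row has resource 0 and multiplier $\max_jE_{\cdot j}\mu_j$, evaluated with that solution's $\mu$. Applying (4) in both directions gives

$$\sum_j(\mu'_j-\mu_j)_++\sum_{u:\,\lambda_u<\lambda'_u}\lambda'_ub'_u\le CBLM',\qquad \sum_j(\mu_j-\mu'_j)_+\le CkBLM.\tag{18}$$

The sums of the column multipliers are of orders $nM$ and $nM'$. Since $kBL^2=o(n)$, it follows first that $M'=\Theta(M)$, and then that $|\mu_j-\mu'_j|\le M/L$ for all but $o(n)$ columns. At least $n/4$ columns thus have $\mu'_j\ge\mu^+-M/L$. By (c), all but $n/10$ rows of the primed problem have multiplier at least $(L-C)\mu^+$.

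Let $Q$ be the set of rows of the primed problem whose resource is at least $B/2$ and whose multiplier is at least the $\lceil n/5\rceil$th smallest. Exclude the original row 1, if it is still present. On our event, $|Q|\ge n/8$.

The set $Q$ is defined by the primed problem alone, in which the eligible rows are exchangeable. Given its size, $Q$ is therefore a uniformly random set. By the hypergeometric tail bound, the probability that $|Q|\ge n/8$ but $Q$ contains fewer than $k/20$ fresh rows is at most $e^{-ck}$.

By (18), only $O(1)$ fresh rows of $Q$ have $\lambda_u<\lambda'_u$. For any other fresh row of $Q$,

$$(L-C)\mu^+\le\lambda'_u\le\lambda_u\le\lambda_i+M\log k.$$

Since $M\le C\mu^+$, this gives $p_i\le C\log k$.

*Columns.* Replace column $j$ by fresh columns, indexed by $u$. An absent column has potential 0 and multiplier $\min_i\lambda_i/E_{i\cdot}$. With $l$ ranging over the common columns, (4) gives

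$$\sum_l(\mu_l-\mu'_l)_++\sum_{u:\,\mu'_u<\mu_u}\mu_uy'_u\le CBLM,\qquad \sum_l(\mu'_l-\mu_l)_+\le CkBLM'.\tag{19}$$

As before, $M'=\Theta(M)$, and all but $o(n)$ common multipliers change by at most $M/L$.

Let $Q$ be the set of columns of the primed problem whose weight $V$ is at least $1/10$ and whose multiplier is at most the $\lceil n/4\rceil$th smallest. Exclude the original column 1. Then $|Q|\ge n/8$, and each $u\in Q$ satisfies

$$\mu'_u\le\mu^-+M/L,\qquad \mu'_uy'_u\ge cBLM.$$

By the same exchangeability argument, $Q$ contains at least $k/20$ fresh columns, except with probability $e^{-ck}$. By (19), only $O(1)$ of them have $\mu'_u<\mu_u$. For any other,

$$\frac1{\mu^-+M/L}\le\frac1{\mu_u}=\max_i\frac{E_{iu}}{\lambda_i}\le\frac1{\mu_j}+\frac{\log k}{cLM}.$$

Multiplying by $L\mu^-$ gives $q_j\le C\log k$. This proves (17). □

## References

1. Washburn, A. R., *Finite Method for a Nonlinear Allocation Problem*, Journal of Optimization Theory and Applications, Vol. 85, pp. 705–726, 1995.
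2. Einbu, J., *Optimal Allocations of Continuous Resources to Several Activities with a Concave Return Function: Some Theoretical Results*, Mathematics of Operations Research, Vol. 3, pp. 82–88, 1978.
3. Végh, L. A., *Concave Generalized Flows with Applications to Market Equilibria*, Mathematics of Operations Research, Vol. 39, pp. 573–596, 2014.
4. Dyer, M. E., Frieze, A. M., and McDiarmid, C. J. H., *On Linear Programs with Random Costs*, Mathematical Programming, Vol. 35, pp. 3–16, 1986.
5. Frieze, A., and Sorkin, G. B., *The Probabilistic Relationship between the Assignment and Asymmetric Traveling Salesman Problems*, SIAM Journal on Computing, Vol. 36, pp. 1435–1452, 2007.
6. Caracciolo, S., Sicuro, G., and Sportiello, A., *Spanning Trees in the Assignment Problem: Two Theorems and Two Conjectures*, arXiv:2608.22308, 2026.
7. Wormald, N. C., *Models of Random Regular Graphs*, Surveys in Combinatorics 1999, Cambridge University Press, Cambridge, England, pp. 239–298, 1999.
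8. Meyer, M., and Woodroofe, M., *On the Degrees of Freedom in Shape-Restricted Regression*, Annals of Statistics, Vol. 28, pp. 1083–1104, 2000.
9. Pavlov, Y. L., *Random Forests*, VSP, Utrecht, Netherlands, 2000.
10. Aldous, D., and Pitman, J., *The Standard Additive Coalescent*, Annals of Probability, Vol. 26, pp. 1703–1726, 1998.
11. Freedman, D. A., *On Tail Probabilities for Martingales*, Annals of Probability, Vol. 3, pp. 100–118, 1975.
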